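# Sharp Gradient Error Bounds for Belief-based Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that shapes an observer's belief must differentiate through its own approximate model of that observer. For Differentiable Belief-based Opponent Shaping (D-BOS), Sane, Sivachandran and Paleja bound the resulting gradient error by $O(|\mathcal Z|\,b_{\min}^{-2}(k^2\varepsilon+k\kappa))$. Here $k$ is the lookahead, $\varepsilon$ and $\kappa$ are the per-step errors in log-likelihoods and scores, $\mathcal Z$ is the role set, and $b_{\min}$ is a lower bound on all beliefs. We determine the exact order of this error. The factors $|\mathcal Z|$ and $b_{\min}^{-2}$ can be removed on every trajectory. On sampled rollouts, $k$ can also be replaced by the effective horizon $\min\{k,\sqrt{k(1+D)}+k\varepsilon\}$, where $D$ is the expected log-loss regret of the modeled observer. On-policy, this lowers the error to order $k\varepsilon+\sqrt k\,\kappa$, up to a logarithm of the true role's initial probability. A lower bound matches our general bound up to an absolute constant for all parameter values, and applies to every gradient estimator. When the roles can be told apart, the error is bounded uniformly in $k$.

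## 1 Introduction

In a hidden-role game, each action changes what the other players believe about the actor. D-BOS [1] uses this effect as a training signal. It runs an observer's Bayes update for $k$ steps, scores the final belief with a critic, and differentiates the score with respect to the policy. The agent cannot access the observer's point of view, so it runs the update on a proxy observation, and the gradient is inexact.

The main error bound of [1] (Theorem 2 there) grows quadratically in $k$ and diverges near the boundary of the simplex. No lower bound accompanies it. It also treats the actions as arbitrary, although in training they are sampled from the policy whose likelihoods are being differentiated.

We show that this last fact changes the rate. Scores have mean zero under their own role, so their sums grow like $\sqrt k$. The sums for a wrong role may drift, but the posterior discounts such a role fast enough to compensate.

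This paper contributes the following.

- **A pathwise bound without a belief floor.** Theorem 1 removes $b_{\min}$ and $|\mathcal Z|$ from the bound of [1], under a subset of its hypotheses.
- **A smaller power of the horizon.** Theorem 2 bounds the error on sampled rollouts, in expectation and with high probability. On-policy, $k^2\varepsilon$ becomes $k\varepsilon$ and $k\kappa$ becomes $\sqrt k\,\kappa$.
- **Optimality.** Theorem 3 shows that the pathwise and expected bounds are sharp in all parameters at once, even for the bias.
- **A horizon-free regime.** Theorem 4 removes the growth in $k$ when the true role is separated from the others.

## 2 Related Work

Our analysis draws on three areas.

**Opponent Shaping.** LOLA [2] differentiates through an opponent's learning step. Bayesian Belief Manipulation [3] rewards an agent for its one-step effect on an observer's belief. D-BOS [1] combines these ideas, and its Theorem 2 is the only earlier bound we know on the error studied here. Writing the $k$ updates as one softmax, and collapsing the product of their Jacobians, are steps already present in [1]. That proof then bounds the factors separately, which introduces $b_{\min}$.

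**Stability of Bayesian Updates.** Sprungk [4] proves local Lipschitz stability of posteriors in the likelihood. Time-uniform robustness of filters [5] and forgetting for their derivatives [6] are known when the hidden state mixes. Recent bounds on the expected error of misspecified filters [7, 8] concern beliefs rather than gradients, and use contraction conditions to obtain uniformity in time. A fixed role does not mix, and we assume no contraction. The formula expressing the derivative of a posterior mean as a posterior covariance is classical; see [9].

**Martingales under a Posterior.** Mixing supermartingales over a prior is the standard route to PAC-Bayes inequalities [10, 11]. Controlling a posterior by its log-loss regret goes back at least to Barron [12]. Dimension-free concentration for vector martingales is due to Pinelis [13]. We use these ideas, and prove the versions we need.

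## 3 Preliminaries

### 3.1 Beliefs and the Shaping Gradient

As in [1], fix one observer, finite sets $\mathcal Z$ of roles and $\mathcal A$ of actions, and a strictly positive policy $\pi_\theta(a\mid o,z)$ that is differentiable in $\theta$. Number the steps of a window $s=1,\dots,k$. The observer uses the observation $o_s$, and the agent models it with a proxy $\hat o_s$. Put

$$p_s^z=\pi_\theta(\cdot\mid o_s,z),\qquad \hat p_s^z=\pi_\theta(\cdot\mid \hat o_s,z).$$

Both chains start from the same belief $b_0$, and roles with $b_0^z=0$ are deleted. The updates are

$$b_s^z\propto b_{s-1}^z\,p_s^z(a_s),\qquad \hat b_s^z\propto \hat b_{s-1}^z\,\hat p_s^z(a_s).$$

For a critic $V$, which may depend on the trajectory, let $L=-V(b_k)$ and $\hat L=-V(\hat b_k)$. We study

$$\mathcal E=\nabla_\theta\hat L-\nabla_\theta L,$$

with $b_0$, the critic, the actions and the observations held fixed in the differentiation. Unmarked norms are Euclidean, and $c,C$ denote positive absolute constants.

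### 3.2 Assumptions

Define the scores $\psi_s^z=\nabla_\theta\log p_s^z$ and $\hat\psi_s^z=\nabla_\theta\log\hat p_s^z$. Define the errors $d_s^z=\log p_s^z-\log\hat p_s^z$ and $r_s^z=\psi_s^z-\hat\psi_s^z$. For all $s$ and $z$ we assume:

- **(A1)** $|d_s^z(a)|\le\varepsilon$.
- **(A2)** $\|\hat\psi_s^z(a)\|\le G$ and $\|r_s^z(a)\|\le\kappa$.
- **(A3)** $V$ is continuously differentiable. On the simplex, $|V(b)-V(b')|\le L_V\|b-b'\|_1$ and $\|\nabla V(b)-\nabla V(b')\|_\infty\le L_g\|b-b'\|_1$.

Pathwise statements need (A1) and (A2) only at $a=a_s$. Probabilistic statements need them for every $a$.

The hypotheses of [1] give these conditions at $a=a_s$, with $G=G_\pi$ and $\kappa=L_\pi\sup_s\|o_s-\hat o_s\|_\infty$. Assuming in addition that all beliefs are at least $b_{\min}$, Theorem 2 of [1] states

$$\|\mathcal E\|\le\frac{(22|\mathcal Z|-18)\max(L_V,L_g)}{b_{\min}^2}\,\big(k^2\varepsilon G+k\kappa\big).\tag{1}$$

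### 3.3 Rollouts and Observer Regret

Let $(\mathcal F_s)$ be a filtration in which $b_0$ is $\mathcal F_0$-measurable, $o_s$ and $\hat o_s$ are $\mathcal F_{s-1}$-measurable, and $a_s$ is $\mathcal F_s$-measurable. Let $q_s$ be the conditional law of $a_s$ given $\mathcal F_{s-1}$. The environment and the other players are otherwise arbitrary.

The *canonical mode* of [1] uses the agent's own observation as the proxy. It corresponds to $q_s=\hat p_s^{z^*}$, where the true role $z^*$ is $\mathcal F_0$-measurable.

**Definition 1 (Observer regret).** The modeled observer predicts $a_s$ by $\bar p_s=\sum_z\hat b_{s-1}^z\hat p_s^z$. Its regret and expected regret are

$$\Lambda=\sum_{s=1}^k\log\frac{q_s(a_s)}{\bar p_s(a_s)},\qquad D=\mathbb E\Lambda=\sum_{s=1}^k\mathbb E\,\mathrm{KL}(q_s\|\bar p_s)\ge0.$$

Since $\prod_s\bar p_s(a_s)=\sum_zb_0^z\prod_s\hat p_s^z(a_s)$, every role $z$ satisfies

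$$\Lambda\le\log\frac1{b_0^z}+\sum_s\log\frac{q_s(a_s)}{\hat p_s^z(a_s)}.\tag{2}$$

In canonical mode, therefore, $\Lambda\le\log(1/b_0^{z^*})$ for every $k$.

## 4 Method

### 4.1 The Gradient as a Covariance

Let $S^z,\hat S^z,R^z,\Delta^z$ be the sums over $s$ of $\psi_s^z,\hat\psi_s^z,r_s^z,d_s^z$ evaluated at $a_s$. Write $g=\nabla V(b_k)$ and $\hat g=\nabla V(\hat b_k)$. We view all of these as functions of $z$.

Differentiating Bayes' rule gives $\nabla_\theta b_k^z=b_k^z(S^z-\sum_{z'}b_k^{z'}S^{z'})$, and likewise with hats. Hence

$$\mathcal E=\mathrm{Cov}_{b_k}(g,S)-\mathrm{Cov}_{\hat b_k}(\hat g,\hat S).\tag{3}$$

We join the two posteriors by the path $\mu_\lambda(z)\propto\hat b_k^ze^{\lambda\Delta^z}$, $0\le\lambda\le1$, so that $\mu_0=\hat b_k$ and $\mu_1=b_k$. Let $\langle\cdot\rangle_\lambda$ denote averaging over $z\sim\mu_\lambda$, and set

$$m_S=\max_\lambda\langle\|\hat S\|^4\rangle_\lambda^{1/4},\qquad m_R=\max_\lambda\langle\|R\|^4\rangle_\lambda^{1/4},\qquad m_\Delta=\max_\lambda\langle\Delta^4\rangle_\lambda^{1/4}.$$

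**Lemma 1 (Reduction to posterior moments).** *Under (A3):*

1. $\|b_k-\hat b_k\|_1\le m_\Delta$.
2. $\|\mathcal E\|\le L_Vm_R+m_S\min\{2L_V,(2L_V+L_g)m_\Delta\}$.
3. *If some role has probability at least $1-\rho$ under both $b_k$ and $\hat b_k$, then* $\|\mathcal E\|\le\sqrt\rho\,\big(2L_Vm_R+(8L_V+2L_g)m_Sm_\Delta\big)$.

See Appendix A.1 for the proof.

### 4.2 Posterior Moments on Sampled Rollouts

On every trajectory,

$$m_S\le kG,\qquad m_R\le k\kappa,\qquad m_\Delta\le k\varepsilon.\tag{4}$$

The next lemma is the source of the gain in $k$. It controls the whole path $(\mu_\lambda)$ by one random variable, with no union bound over roles.

**Lemma 2 (Posterior moment bound).** *Under (A1) and (A2), there is a bounded random variable $U\ge0$ with $\mathbb E\,e^{U-\Lambda}\le4$ such that, for $H=7\sqrt{k(1+U)}+17k\varepsilon$,*

$$m_S\le GH,\qquad m_R\le\kappa H+k\varepsilon G,\qquad m_\Delta\le\varepsilon H.$$

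See Appendix A.2 for the proof.

## 5 Theoretical Analysis: The Exact Order of the Gradient Error

Define the error profile $\Phi$ and the effective horizon $N$ by

$$\Phi(n)=L_V\kappa\,n+G\,n\min\{2L_V,\ (2L_V+L_g)\,\varepsilon n\},$$

$$N(x)=\min\{k,\ 7\sqrt{kx}+17k\varepsilon\}.$$

### 5.1 Belief Error

**Proposition 1 ($k$-step belief error).** *Under (A1), $\|b_k-\hat b_k\|_1\le k\varepsilon$ on every trajectory, and $\mathbb E\|b_k-\hat b_k\|_1\le\varepsilon N(D+3)$.*

The corresponding bound in [1] is $2k\varepsilon$. See Appendix A.3 for the proof.

### 5.2 Gradient Error Bounds

**Theorem 1 (Pathwise gradient error).** *Under (A1)–(A3), every trajectory satisfies*

$$\|\mathcal E\|\le\Phi(k).$$

*If some role has probability at least $1-\rho$ under both final beliefs, then also* $\|\mathcal E\|\le\sqrt\rho\,\big(2L_V\kappa k+(8L_V+2L_g)G\varepsilon k^2\big)$.

This follows by substituting (4) into Lemma 1. Since $b_{\min}\le1/|\mathcal Z|$, the bound $\Phi(k)$ is smaller than (1) by a factor of at least $|\mathcal Z|^2(22|\mathcal Z|-18)/3$. For five roles this factor exceeds $750$.

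**Theorem 2 (Gradient error on sampled rollouts).** *Under (A1)–(A3), for any law of the actions,*

$$\mathbb E\|\mathcal E\|\le2\,\Phi\big(N(D+3)\big).$$

*For every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\|\mathcal E\|\le2\,\Phi\big(N(\max\{\Lambda,0\}+\log(11/\beta))\big).$$

**Corollary 1 (On-policy error).** *Assume (A1)–(A3), and that $|\log q_s(a)-\log\hat p_s^{z^*}(a)|\le\varepsilon$ for all $s,a$, where $z^*$ is $\mathcal F_0$-measurable. This holds in canonical mode, and also when $q_s=p_s^{z^*}$. With $D_0=\mathbb E\log(1/b_0^{z^*})$,*

$$\mathbb E\|\mathcal E\|\le C\Big[\big((L_V+L_g)G(1+D_0)+L_V\kappa\big)\,k\varepsilon+L_V\kappa\sqrt{k(1+D_0)}\Big].$$

Appendix A.3 proves both results. For a uniform initial belief, $D_0=\log|\mathcal Z|$.

### 5.3 A Matching Lower Bound

**Theorem 3 (Optimality).** *For every $k\ge1$ and all $\varepsilon,\kappa,G,L_V,L_g,D_\star\ge0$, there is an instance with at most three roles, two actions and scalar $\theta$ that satisfies (A1)–(A3), has $D\le D_\star$, and has*

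$$|\mathbb E\,\mathcal E|\ge c\,\Phi\big(N(D_\star+3)\big).$$

*Moreover, consider any estimator of $\nabla_\theta L$ that uses only the policy, critic, initial belief, actions and proxies. It has bias at least half this quantity on some instance satisfying the same conditions.*

See Appendix A.4 for the proof. The expectation bound of Theorem 2 is thus sharp up to an absolute constant. Taking $D_\star=k$ shows the same for $\Phi(k)$ in Theorem 1. For $D_\star=0$, the instances are canonical-mode rollouts with the role drawn from $b_0$, so the terms $k\varepsilon$ and $\sqrt k\,\kappa$ in Corollary 1 are both necessary.

### 5.4 Distinguishable Roles

**Theorem 4 (Horizon-free error).** *Assume (A1)–(A3) and canonical mode, with $z^*$ and $b_0$ fixed. Suppose that for some $h>0$ with $\varepsilon\le h/4$,*

$$\sum_a\Big(\sqrt{\hat p_s^z(a)}-\sqrt{\hat p_s^{z^*}(a)}\Big)^2\ge h^2\qquad\text{for all }s\text{ and all }z\ne z^*.$$

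*Let $\Gamma=\log(e|\mathcal Z|/b_0^{z^*})$. Then for every $k$,*

$$\mathbb E\|\mathcal E\|\le C\min\{1,e^{\Gamma/4-kh^2/40}\}\left(\frac{(L_V+L_g)G\,\varepsilon\,\Gamma^2}{h^2}+\frac{L_V\kappa\,\Gamma}{h}\right).$$

See Appendix A.5 for the proof. The condition on $\varepsilon$ can be relaxed by at most a constant factor: that appendix gives examples with $\varepsilon/h$ arbitrarily close to $4$ whose error grows linearly in $k$.

### 5.5 Floored Updates

The implementation in [1] can mix the belief with the uniform distribution after each update, with weight $\alpha\in[0,1)$. This changes the recursion analyzed there. Our bounds still apply.

**Proposition 2 (Belief floor).** *The bound $\|\mathcal E\|\le\Phi(k)$ and Theorem 2 hold for the floored chains, with $\Lambda$ computed from the floored beliefs. In canonical mode, $\Lambda\le\log(1/b_0^{z^*})+k\log\frac1{1-\alpha}$.*

See Appendix A.6 for the proof.

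### 5.6 Implications

**Window size.** On-policy, with $G,L_V,L_g$ and $D_0$ fixed, the expected belief error is of order at most $\varepsilon\sqrt k+k\varepsilon^2$. The modeled belief therefore stays accurate for about $1/\varepsilon^2$ steps rather than $1/\varepsilon$. Quadratic growth of the expected gradient error requires regret proportional to $k$.

**Belief concentration.** The factor $b_{\min}^{-2}$ in (1) suggests that confident observers amplify the error. Theorem 1 shows that they do not. When both beliefs concentrate on the same role, the error tends to zero.

**Concealment.** Theorem 4 covers agents whose behavior reveals their role. The lower-bound instances contain roles that behave identically or nearly so, which is the situation a concealing agent aims for.

## 6 Discussion and Limitations

**Constants.** The constants in $N$ are not optimized. Theorem 2 improves on Theorem 1 only when $k$ is in the hundreds or more. For the windows $k\le5$ used in [1], Theorem 1 is the relevant bound. We report no experiments.

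**Initial beliefs.** Like [1], we assume that the two beliefs agree at the start of the window. If they last agreed $t$ steps earlier and were then carried forward without gradients, Theorems 1 and 2 hold with $t+k$ in place of $k$. To see this, treat the policy at the earlier steps as constant in $\theta$.

**Scope.** The bounds concern one observer and the shaping gradient, not the return after training. Tempered likelihoods are not normalized, so the probabilistic results do not cover them.

## 7 Conclusion

The worst-case expected error of the D-BOS gradient has order $\Phi(N(D+3))$. It is governed by how well the modeled observer predicts the agent, and needs no bound on the number of roles or the smallest belief. On-policy it grows at most linearly in the lookahead, and for distinguishable roles it stays bounded.

## A Technical Appendix

We use three standard facts.

- **Hoeffding's lemma.** If $Y$ lies in an interval of length $2w$, then $\mathbb Ee^Y\le e^{\mathbb EY+w^2/2}$.
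- **Paley–Zygmund.** If $Y\ge0$, then $\Pr(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$.
- **Jensen's inequality** for $(1+\log x)^2$, which is concave on $[1,\infty)$. For $Y\ge0$ it gives

$$\big(\mathbb E(1+Y)^2\big)^{1/2}\le1+\log\mathbb Ee^Y.\tag{5}$$

If two distributions satisfy $|\log(p/p')|\le\varepsilon$, then Hoeffding's lemma for $\log(p/p')$ under $p'$, followed by Pinsker's inequality, gives

$$\mathrm{KL}(p'\|p)\le\varepsilon^2/2,\qquad\|p-p'\|_1\le\varepsilon.\tag{6}$$

### A.1 Proof of Lemma 1: Reduction to posterior moments

Moving a small mass between two roles in (A3) shows that $g$ and $\hat g$ each take values in an interval of length $2L_V$. Their standard deviations under any law are therefore at most $L_V$. For scalar $f$ and vector-valued $X$, Cauchy–Schwarz gives

$$\|\mathrm{Cov}_{\mu_\lambda}(f,X)\|\le\mathrm{sd}_{\mu_\lambda}(f)\,\langle\|X\|^2\rangle_\lambda^{1/2}.\tag{7}$$

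**Part 1.** We have $\partial_\lambda\mu_\lambda(z)=\mu_\lambda(z)(\Delta^z-\langle\Delta\rangle_\lambda)$. Its $\ell_1$ norm is at most $\mathrm{sd}_{\mu_\lambda}(\Delta)\le m_\Delta$. Integrate over $\lambda$.

**Part 2.** By (3), $\mathcal E=\mathrm{Cov}_{\mu_1}(g,R)+J$, where

$$J=\mathrm{Cov}_{\mu_1}(g,\hat S)-\mathrm{Cov}_{\mu_0}(\hat g,\hat S).$$

By (7), the first term has norm at most $L_Vm_R$, and $\|J\|\le2L_Vm_S$. Differentiating the covariance along the path also gives

$$J=\mathrm{Cov}_{\mu_1}(g-\hat g,\hat S)+\int_0^1\Big\langle(\hat g-\langle\hat g\rangle_\lambda)(\hat S-\langle\hat S\rangle_\lambda)(\Delta-\langle\Delta\rangle_\lambda)\Big\rangle_\lambda d\lambda.\tag{8}$$

Part 1 and (A3) give $\|g-\hat g\|_\infty\le L_gm_\Delta$, so the first term of (8) has norm at most $L_gm_\Delta m_S$. Since $|\hat g-\langle\hat g\rangle_\lambda|\le2L_V$, the integrand has norm at most $2L_Vm_Sm_\Delta$. This proves part 2.

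**Part 3.** Let $z$ be the given role. The function $1/\mu_\lambda(z)$ is a positive combination of exponentials in $\lambda$, hence convex. Thus $\mu_\lambda(z)\ge1-\rho$ for all $\lambda$. Centering at $f(z)$ gives

$$\mathrm{sd}_{\mu_\lambda}(f)\le\sqrt\rho\,(\max f-\min f).$$

By (7), $\|\mathrm{Cov}_{\mu_1}(g,R)\|\le2L_V\sqrt\rho\,m_R$, and the first term of (8) has norm at most $2L_g\sqrt\rho\,m_\Delta m_S$. Hölder's inequality with exponents $(2,4,4)$ bounds the integrand by $2L_V\sqrt\rho\cdot2m_S\cdot2m_\Delta$. ∎

### A.2 Proof of Lemma 2: Posterior moment bound

Stack the three increments into one vector, and center it under its own role:

$$X_s^z(a)=\frac1{\sqrt3}\Big(\frac{\hat\psi_s^z(a)}G,\frac{r_s^z(a)}\kappa,\frac{d_s^z(a)}\varepsilon\Big),\qquad \xi_s^z(a)=X_s^z(a)-\sum_{a'}\hat p_s^z(a')X_s^z(a').$$

A block with zero denominator is set to zero. Then $\|X_s^z\|\le1$. Put $M_j^z=\sum_{s\le j}\xi_s^z(a_s)$ and $M=M_k$, and define

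$$U=\log\big\langle e^{\|M\|^2/(4k)}\big\rangle_0.$$

Since $\|M\|\le2k$, we have $0\le U\le k$.

**Step 1: a supermartingale.** Fix a vector $x$ and $t>0$. Under $\hat p_s^z$, the variable $x^\top\xi_s^z$ is centered and lies in an interval of length $2\|x\|$. Also $\|\xi_s^z\|^2\le4$. Expanding the square and applying Hoeffding's lemma,

$$\sum_a\hat p_s^z(a)\,e^{t\|x+\xi_s^z(a)\|^2}\le e^{(t+2t^2)\|x\|^2+4t}.$$

Let $t_s=1/(2(k+s))$. Then $t_s+2t_s^2\le t_{s-1}$ and $4\sum_{s=1}^kt_s\le\log4$. It follows that, for each $z$,

$$Y_j^z=\exp\Big(t_j\|M_j^z\|^2-4\sum_{s=1}^jt_s\Big)\prod_{s=1}^j\frac{\hat p_s^z(a_s)}{q_s(a_s)}$$

is a nonnegative supermartingale under the actual law of the rollout, with $Y_0^z=1$.

Bayes' rule gives $e^{-\Lambda}\hat b_k^z=b_0^z\prod_s\hat p_s^z(a_s)/q_s(a_s)$. Since $t_k=1/(4k)$,

$$\mathbb Ee^{U-\Lambda}\le4\,\mathbb E\sum_zb_0^zY_k^z\le4.$$

**Step 2: the drifts.** Scores are centered under their own distributions, so $\sum_a\hat p_s^z\hat\psi_s^z=0$ and $\sum_ap_s^z\psi_s^z=0$. With (6), this gives

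$$\Big\|\sum_a\hat p_s^zr_s^z\Big\|=\Big\|\sum_a(\hat p_s^z-p_s^z)\psi_s^z\Big\|\le\varepsilon(G+\kappa),\qquad -\frac{\varepsilon^2}2\le\sum_a\hat p_s^zd_s^z\le0.$$

Hence, for every role,

$$\|\hat S\|\le\sqrt3G\|M\|,\qquad\|R\|\le\sqrt3\kappa\|M\|+k\varepsilon(G+\kappa),\tag{9}$$

$$-\sqrt3\varepsilon\|M\|-k\varepsilon^2/2\le\Delta\le\sqrt3\varepsilon\|M\|.\tag{10}$$

**Step 3: transfer along the path.** For $\lambda\in[0,1]$, (10) and the AM–GM inequality give

$$\lambda\Delta\le\frac{\|M\|^2}{8k}+6k\varepsilon^2,\qquad-\lambda\Delta\le\frac{\|M\|^2}{4k}+\frac72k\varepsilon^2.$$

The first inequality yields $\langle e^{\|M\|^2/(8k)+\lambda\Delta}\rangle_0\le e^{U+6k\varepsilon^2}$. The second, with Jensen's inequality applied twice, yields

$$\langle e^{\lambda\Delta}\rangle_0\ge e^{\lambda\langle\Delta\rangle_0}\ge e^{-U-7k\varepsilon^2/2}.$$

Dividing, we obtain

$$\big\langle e^{\|M\|^2/(8k)}\big\rangle_\lambda\le e^{2U+19k\varepsilon^2/2}.$$

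By (5), $\langle\|M\|^4\rangle_\lambda^{1/2}\le16k(1+U)+76k^2\varepsilon^2$. Therefore

$$\sqrt3\,\langle\|M\|^4\rangle_\lambda^{1/4}\le7\sqrt{k(1+U)}+16k\varepsilon=H-k\varepsilon.$$

Substituting into (9) and (10) and using Minkowski's inequality gives the three bounds. ∎

### A.3 Proofs of Proposition 1, Theorem 2 and Corollary 1

**Theorem 2.** Lemmas 1 and 2 give $\|\mathcal E\|\le\Phi(H)+L_VGk\varepsilon$. Since $H\ge k\varepsilon$ and $H^2\ge k$,

$$\Phi(H)\ge2L_VG\min\{H,\varepsilon H^2\}\ge2L_VGk\varepsilon.$$

So $\|\mathcal E\|\le2\Phi(H)$. Combining this with Theorem 1,

$$\|\mathcal E\|\le2\Phi(N(1+U)).\tag{11}$$

By Markov's inequality, $U\le\Lambda+\log(4/\beta)$ with probability at least $1-\beta$. Since $4e<11$, the tail bound follows.

For the expectation, we may assume $D<\infty$, as otherwise Theorem 1 applies. Jensen's inequality gives $\mathbb EU\le D+\log4$, so $\mathbb E(1+U)\le D+3$. The maps $x\mapsto N(x)^2$ and $y\mapsto\Phi(\sqrt y)$ are concave and nondecreasing, and so is their composition. Apply Jensen's inequality to (11). ∎

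**Proposition 1.** Part 1 of Lemma 1 does not involve the critic. With (4) and Lemma 2, it gives $\|b_k-\hat b_k\|_1\le\varepsilon N(1+U)\le k\varepsilon$. Assumption (A2) is not needed here, since the first two blocks of $X_s^z$ may be set to zero. As $N$ is concave and nondecreasing, the expectation bound follows as above. ∎

**Corollary 1.** By (2) and (6), $D\le D_0+k\varepsilon^2/2$. Thus $N(D+3)\le C\max\{n_0,k\varepsilon\}$, where $n_0=\sqrt{k(1+D_0)}$. We have $\Phi(tn)\le t^2\Phi(n)$ for $t\ge1$, and

$$\Phi(n_0)\le L_V\kappa n_0+(2L_V+L_g)G\varepsilon n_0^2,\qquad\Phi(k\varepsilon)\le L_V(\kappa+2G)k\varepsilon.$$

Substitute these into Theorem 2. ∎

### A.4 Proof of Theorem 3: Optimality

We may assume $L_V>0$. Put $\bar\varepsilon=\min\{\varepsilon,1\}$ and $n=\min\{k,\sqrt{k(1+D_\star)}\}$, so that $n\ge\sqrt k$. Then $N(D_\star+3)\le30\max\{n,k\bar\varepsilon\}$. Consequently $\Phi(N(D_\star+3))$ is at most an absolute constant times the largest of

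$$B_1=L_VGk\bar\varepsilon,\qquad B_2=L_VGn\min\{1,\varepsilon n\},\qquad B_3=Gn\min\{L_V,L_g\varepsilon n\},$$

$$B_4=L_V\kappa k\bar\varepsilon,\qquad B_5=L_V\kappa n.$$

It suffices to find, for each $i$, an admissible instance with $\mathbb E\mathcal E\ge cB_i$.

#### A.4.1 The family of instances

Let $\mathcal A=\{-1,1\}$ and $P_u(a)=e^{ua}/(2\cosh u)$, which has mean $\tanh u$. The observations $o_s=o$ and $\hat o_s=\hat o$ are constant in time. Take

$$\pi_\theta(\cdot\mid x,z)=P_{u_z(x)+\theta w_z(x)},\qquad x\in\{o,\hat o\},$$

and evaluate at $\theta=0$. The score is then $w_z(x)(a-\tanh u_z(x))$.

We use the filtration generated by the actions. Then $D=\mathrm{KL}(Q\|\hat P)$, where $Q$ is the law of the actions and $\hat P=\sum_zb_0^z(\hat p^z)^{\otimes k}$.

Write $T=\sum_sa_s$, $\sigma(x)=1/(1+e^{-x})$ and $\gamma=k\log\cosh u\le ku^2/2$. Let $\mathbb E_u$ denote expectation under $P_u^{\otimes k}$. We need three elementary facts.

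- **(F1)** Under $P_0^{\otimes k}$, $\Pr(T^2\ge k/2)\ge1/12$. This is Paley–Zygmund with $\mathbb E_0T^4\le3k^2$.
- **(F2)** The i.i.d. law with mean $\eta$ has divergence at most $k\eta^2$ from $P_0^{\otimes k}$, since $\mathrm{KL}\le\chi^2$ at each step.
- **(F3)** If $\gamma\le1/2$ and $x\ge0$, then $\sigma(-\gamma)-\sigma(-\gamma-x)\ge\frac15\min\{x,\frac16\}$, since $\sigma'\ge1/5$ on $[-2/3,0]$.

#### A.4.2 Likelihood error: $B_1$, $B_2$ and $B_3$

Take three roles with $b_0=(\frac14,\frac14,\frac12)$.

- Roles 1 and 2 have $u_z=0$, with $w_1=G$ and $w_2=-G$, at both observations.
- Role 3 has $w_3=0$, $u_3(\hat o)=u$ and $u_3(o)=-u$, where $0\le u\le\varepsilon/2$.

Then (A1) and (A2) hold, with $r_s^z=0$. The final probabilities of role 3 are

$$\hat y=\sigma(uT-\gamma),\qquad y=\sigma(-uT-\gamma),$$

and roles 1 and 2 share the remaining mass equally.

Suppose that $\nabla V(b)=(\varphi(b^3),-\varphi(b^3),0)$ whenever $b^1=b^2$. Since $S=\hat S=(GT,-GT,0)$, equation (3) gives

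$$\mathcal E=GT\big[(1-y)\varphi(y)-(1-\hat y)\varphi(\hat y)\big].\tag{12}$$

The linear critic $V=L_V(b^1-b^2)$ satisfies (A3). For it, (12) becomes

$$\mathcal E=L_VGT(\hat y-y)=L_VG|T|\,|\hat y-y|.\tag{13}$$

**The term $B_1$.** Use the linear critic, $u=\varepsilon/2$, and $Q=\hat P=\frac12P_0^{\otimes k}+\frac12P_u^{\otimes k}$. Then $D=0$. Bayes' rule gives

$$\mathbb E[T\hat y]=\tfrac12\mathbb E_uT=\tfrac k2\tanh u.$$

Since $y$ is nonincreasing in $T$, the two are nonpositively correlated under every law. Also $\mathbb E_uy\le\mathbb E_0y\le1/2$. The first inequality is stochastic monotonicity. The second is Jensen's inequality, because $y=W/(1+W)$ with $W=e^{-uT-\gamma}$ and $\mathbb E_0W=1$.

Hence $\mathbb E_0[Ty]\le0$ and $\mathbb E_u[Ty]\le\frac k2\tanh u$. By (13),

$$\mathbb E\mathcal E\ge\tfrac14L_VGk\tanh(\varepsilon/2)\ge cB_1.$$

**A law for $B_2$ and $B_3$.** Now let $u=\min\{\varepsilon/2,1/n\}$, so that $\gamma\le1/2$. We choose $Q$ with

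$$D\le D_\star,\qquad Q(|T|\ge n/6)\ge1/24.\tag{14}$$

If $D_\star<1$, take $Q=\hat P$. Then (14) follows from (F1), since $n\le\sqrt{2k}$ and $\hat P\ge\frac12P_0^{\otimes k}$.

If $D_\star\ge1$, take i.i.d. actions with mean $\eta=\min\{1,\sqrt{D_\star/(4k)}\}$. By (F2), $D\le\log2+D_\star/4\le D_\star$. Moreover, $\mathbb E|T|\ge k\eta\ge n/3$ and $\mathbb ET^2\le k+k^2\eta^2\le5k^2\eta^2$. Paley–Zygmund applied to $|T|$ gives (14).

Put $y_0=\sigma(-\gamma)$, and let $y_-$ and $y_+$ be the smaller and larger of $y,\hat y$. Then $y_-\le y_0\le y_+$ and $y_0\le1/2$. On the event in (14), (F3) gives

$$y_0-y_-\ge\frac{un}{30}\ge\frac{\min\{1,\varepsilon n\}}{60}.\tag{15}$$

**The term $B_2$.** For the linear critic, (13) is nonnegative on every trajectory. So (14) and (15) give $\mathbb E\mathcal E\ge cB_2$.

**The term $B_3$.** If $L_g\le L_V$, then $B_3\le B_2$. Otherwise let $\omega=L_g/L_V>1$ and

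$$V(b)=\frac{L_V}\omega\,\sin\big(\omega(b^1-b^2)\big)\tanh\big(\omega(y_0-b^3)\big).$$

Its first partial derivatives are bounded by $L_V$ and its second partial derivatives by $L_g$, so (A3) holds. Here $\varphi(x)=L_V\tanh(\omega(y_0-x))$, and thus $\varphi(y_-)\ge0\ge\varphi(y_+)$. For either sign of $T$, (12) gives

$$\mathcal E=G|T|\big[(1-y_-)\varphi(y_-)-(1-y_+)\varphi(y_+)\big]\ge\tfrac12L_VG|T|\tanh\big(\omega(y_0-y_-)\big)\ge0.$$

By (14), (15) and $\omega>1$, we get $\mathbb E\mathcal E\ge cL_VGn\min\{1,\omega\varepsilon n\}=cB_3$.

#### A.4.3 Score error: $B_4$ and $B_5$

Take two equally likely roles, the critic $V=L_V(b^1-b^2)$, and $w_z(\hat o)=0$. Then $\hat S=0$.

**The term $B_4$, and $B_5$ when $D_\star\ge1$.** Give both roles $u_z(\hat o)=0$ and $u_z(o)=-\varepsilon/2$. Let $w_1(o)=\kappa/2$ and $w_2(o)=-\kappa/2$. Assumptions (A1) and (A2) hold, and both beliefs stay uniform.

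Draw i.i.d. actions with mean $\eta=\min\{1,\sqrt{D_\star/k}\}$. By (F2), $D\le D_\star$. Equation (3) gives

$$\mathbb E\mathcal E=\tfrac12L_V\kappa\,\big(k\eta+k\tanh(\varepsilon/2)\big).$$

This is at least $cB_4$. If $D_\star\ge1$, then $k\eta\ge n/\sqrt2$, so it is also at least $cB_5$.

**The term $B_5$ when $D_\star<1$.** At both observations let $u_1=0$ and $u_2=u=k^{-1/2}$, so that $\gamma\le1/2$. Let $w_1(o)=\kappa$, $w_2(o)=0$ and $Q=\hat P$. Then $D=0$, the two beliefs coincide, and $\mathcal E=2L_V\kappa Tb_k^1b_k^2$.

Here $b_k^2=\sigma(uT-\gamma)$ and $b_k^1\,d\hat P=\frac12dP_0^{\otimes k}$. By the symmetry of $T$ under $P_0^{\otimes k}$,

$$\mathbb E\mathcal E=\tfrac12L_V\kappa\,\mathbb E_0\Big[|T|\big(\sigma(u|T|-\gamma)-\sigma(-u|T|-\gamma)\big)\Big].$$

By (F1) and (F3), this is at least $cL_V\kappa\sqrt k$. Since $n\le\sqrt{2k}$, we obtain $B_5$.

#### A.4.4 Arbitrary estimators

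In the chosen instance, replace the observer's observation $o$ by $\hat o$ and change nothing else. The new instance is admissible, and the estimator's inputs have the same law. Its target changes from $\nabla_\theta L$ to $\nabla_\theta\hat L$. The two biases therefore differ by $\mathbb E\mathcal E$, so one of them has magnitude at least $|\mathbb E\mathcal E|/2$. ∎

### A.5 Proof of Theorem 4: Horizon-free error

Write $*$ for $z^*$, and let $\rho=1-\min\{b_k^*,\hat b_k^*\}$. Part 3 of Lemma 1, Lemma 2 and $k\le H^2$ give

$$\|\mathcal E\|\le C\sqrt\rho\,\big(L_V\kappa H+(L_V+L_g)G\varepsilon H^2\big).\tag{16}$$

**Moments of $H$.** By (2), $\Lambda\le\Gamma$, so $\mathbb Ee^U\le4e^\Gamma$. By (5), $(\mathbb E(1+U)^2)^{1/2}\le4\Gamma$. With $\tau=kh^2$ and $\varepsilon\le h/4$,

$$(\mathbb EH^4)^{1/2}\le Ck(\Gamma+\tau)\le C(\Gamma+\tau)^2/h^2.\tag{17}$$

**Decay of $\rho$.** Fix a step and a role $z\ne z^*$, and drop the index $s$. Let $h_z=\|\sqrt{\hat p^z}-\sqrt{\hat p^*}\|\ge h$, and let $\mathbb E_*$ average over $a\sim\hat p^*$. Then

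$$\mathbb E_*(\hat p^z/\hat p^*)^{1/2}=1-h_z^2/2,\qquad\|\hat p^z-\hat p^*\|_1\le2h_z.$$

The mean of $d^z$ under $\hat p^z$ is nonpositive, so $\mathbb E_*d^z\le2\varepsilon h_z$. By (6), $-\mathbb E_*d^*\le\varepsilon^2/2$. Hoeffding's lemma gives

$$\mathbb E_*e^{(d^z-d^*)/2}\le e^{\varepsilon h_z+3\varepsilon^2/4}.$$

By Cauchy–Schwarz and $\varepsilon\le h_z/4$,

$$\mathbb E_*(p^z/p^*)^{1/4}\le\exp\Big(-\frac{h_z^2}4+\frac{\varepsilon h_z}2+\frac{3\varepsilon^2}8\Big)\le e^{-h^2/10}.$$

The same bound holds for $\hat p^z/\hat p^*$, by taking $d=0$.

Any belief $b$ satisfies $1-b^*\le\sum_{z\ne z^*}(b^z/b^*)^{1/4}$. Applying this to both final beliefs and iterating the conditional bound over the $k$ steps,

$$\mathbb E\rho\le\min\{1,\ 2|\mathcal Z|(b_0^*)^{-1/4}e^{-\tau/10}\}\le\min\{1,e^{\Gamma-\tau/10}\}.\tag{18}$$

**Assembly.** Put $\nu=\min\{1,e^{\Gamma/4-\tau/40}\}$. Apply Cauchy–Schwarz to (16), and use (17) and (18):

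$$\mathbb E\|\mathcal E\|\le C\nu^2\left(\frac{L_V\kappa(\Gamma+\tau)}h+\frac{(L_V+L_g)G\varepsilon(\Gamma+\tau)^2}{h^2}\right).$$

Since $\Gamma\ge1$, we have $\nu(\Gamma+\tau)^j\le C\Gamma^j$ for $j=1,2$. This proves the theorem. ∎

**The condition on $\varepsilon$.** Take the three-role instance of Appendix A.4.2 with the linear critic, $z^*=3$ and $\varepsilon=2u>0$. Its separation is $h^2=2-2\cosh(u/2)/\sqrt{\cosh u}$, so $\varepsilon/h\to4$ as $u\to0$. For fixed $u$ and $k\to\infty$, the law of large numbers gives $T/k\to\tanh u$, $\hat y\to1$ and $y\to0$. By (13) and bounded convergence, $\mathbb E\mathcal E/k\to L_VG\tanh u$.

### A.6 Proof of Proposition 2: Belief floor

The floored update is the fixed-share update of [14], which is a Bayes update over sequences of roles. Give each sequence $(z_1,\dots,z_{k+1})$ the prior weight

$$b_0^{z_1}\prod_{s=1}^k\Big((1-\alpha)\mathbf 1[z_{s+1}=z_s]+\frac\alpha{|\mathcal Z|}\Big),$$

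and the likelihoods $p_s^{z_s}$ and $\hat p_s^{z_s}$ at step $s$. By induction, the posterior marginal of $z_{s+1}$ after $s$ actions is the floored belief. The predictions $\bar p_s$ therefore agree in the two descriptions.

Regard the sequences as a new, finite set of roles. Assumptions (A1) and (A2) are unchanged. Composing $V$ with marginalization preserves (A3), because marginalization is linear, does not increase $\ell_1$ distances, and has an adjoint that does not increase $\ell_\infty$ norms. The bound $\Phi(k)$ and Theorem 2 do not depend on the number of roles, so they apply.

Finally, the constant sequence $(z^*,\dots,z^*)$ has prior weight at least $b_0^{z^*}(1-\alpha)^k$. Equation (2) gives the bound on $\Lambda$. ∎
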